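# ON THE LONGEST PROXIMAL STEPS FOR SPLIT EQUALITY MINIMIZATION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long the proximal gradient steps $\delta_n$ can be in the split equality algorithm of Mewomo, Ogbuisi and Okeke. Let the gradients be $L$-Lipschitz and the mappings $k$-demicontractive, with the usual demiclosedness. Let the Mann parameters be at most $\zeta<1-k$, and the self-adaptive coupling step at most $\theta\le2$ times the Polyak step. Define $\rho\geq 0$ by $1/\rho=\zeta/(1-k-\zeta)+\theta/(2-\theta)$. By an example in $\mathbb R^3$, we show that a prescribed sequence which gives convergence for all such problems and all Halpern weights must satisfy $\limsup L\delta_n\le1+\sqrt{1+\rho}$. A strong convergence theorem shows that this constant is best possible when $\rho\le1$, which includes every $\theta\ge1$, and for every $\rho$ when the nonsmooth terms are absent. If $\zeta\ge(1-k)/2$, the sharp bound on the asymptotic mean of $L\delta_n$ is $2$. Finally, with the Polyak coupling step, one scalar constraint can make the silver step-sizes diverge, even without fixed point constraints.

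*AMS Mathematics Subject Classification* (2020): 47H09; 47J25; 65K05; 90C25

*Key words and phrases:* split equality minimization problem; demicontractive mapping; proximal gradient method; long steps; self-adaptive step-size

## 1. Introduction

Throughout, $H,H_1,H_2,H_3$ are real Hilbert spaces, $F(T)$ is the fixed point set of $T$, and $P_C$ is the metric projection onto a nonempty closed convex set $C$.

**Definition 1.1.** Let $k\in(0,1)$. A mapping $T:H\to H$ with $F(T)\ne\emptyset$ is *$k$-demicontractive* if
$$\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2\qquad(x\in H,\ p\in F(T)).$$
It is *$k$-strictly pseudocontractive* if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$ for all $x,y$. We call $I-T$ *demiclosed at $0$* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

**Definition 1.2.** For a proper, convex, lower semicontinuous $g$ and $\delta>0$, $\operatorname{Prox}_{\delta g}(x)$ is the minimizer of $g+\frac1{2\delta}\|\cdot-x\|^2$.

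Let $f$ be convex with $L$-Lipschitz gradient, and suppose $f+g$ has a minimizer. The proximal gradient method
$$x_{n+1}=\operatorname{Prox}_{\delta_ng}(x_n-\delta_n\nabla f(x_n))\tag{1.1}$$
converges weakly if $L\delta_n$ stays in a compact subset of $(0,2)$, see [7].

One way past this range is to under-relax the whole step. This permits $L\delta_n<4$, see Giselsson and Moursi [9]. Related results for products of demicontractions were obtained by Cegielski [4] and by Cegielski, Reich and Zalas [5].

Another way keeps (1.1) unchanged and mixes long steps with short ones, as Grimmer [10] and Altschuler and Parrilo [1] did for $g=0$. The *silver* schedule of [1] is
$$L\delta_n=1+(1+\sqrt2)^{\nu_2(n+1)-1},\tag{1.2}$$
where $\nu_2$ is the $2$-adic valuation. Bok and Altschuler [3] proved that it gives (1.1) an objective error $O(n^{-\log_2(1+\sqrt2)})$ at $n=2^j-1$, for every $g$. Jeong and Hong [11] showed that this rate is optimal for prescribed steps. Thus for (1.1) alone, both the steps and their means may be unbounded. Long steps can be fragile, however. Steps tuned to quadratics may fail when a projection is added [3], and the effect of gradient errors is studied in [16].

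Moudafi and Al-Shemas [14] introduced the problem of finding $x\in F(T)$ and $y\in F(S)$ with $Ax=By$, where $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators. Chidume et al. [6] treated demicontractive mappings, and Zhao [17] gave a step rule that does not involve $\|A\|$ or $\|B\|$. Mewomo, Ogbuisi and Okeke [13] required in addition that $x$ minimize $f_1+g_1$ and $y$ minimize $f_2+g_2$. Write $\Upsilon$ for the resulting solution set. Their algorithm, with anchor $(u,v)$, is
$$\begin{cases}
t_n=(1-\alpha_n)x_n+\alpha_nu,\qquad r_n=(1-\alpha_n)y_n+\alpha_nv,\\
u_n=\operatorname{Prox}_{\delta_ng_1}(I-\delta_n\nabla f_1)\big(t_n-\gamma_nA^*(At_n-Br_n)\big),\\
v_n=\operatorname{Prox}_{\delta_ng_2}(I-\delta_n\nabla f_2)\big(r_n+\gamma_nB^*(At_n-Br_n)\big),\\
x_{n+1}=(1-\zeta_n)u_n+\zeta_nTu_n,\qquad y_{n+1}=(1-\psi_n)v_n+\psi_nSv_n.
\end{cases}\tag{1.3}$$
When $At_n\ne Br_n$, they take $\gamma_n$ in an interval centred at the Polyak step
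$$\tau_n=\frac{\|At_n-Br_n\|^2}{\|A^*(At_n-Br_n)\|^2+\|B^*(At_n-Br_n)\|^2}.$$

Theorem 3.1 of [13] asserts strong convergence for arbitrary positive $\delta_n$. Some restriction is needed, as a one-dimensional quadratic with $\delta_n=3/L$ shows. In view of (1.2), it is not clear what the restriction should be. The results on under-relaxation do not decide this, since (1.3) never averages the output of the proximal gradient step with its input.

We now formulate the question. Fix $L>0$, $k\in(0,1)$, $\zeta\in(0,1-k)$ and $\theta\in(0,2]$. Let $\mathcal P$ be the class of problems with $\Upsilon\ne\emptyset$ in which

- $T,S$ are $k$-demicontractive, and $I-T$, $I-S$ are demiclosed at $0$;
- $f_1,f_2$ are convex with $L$-Lipschitz gradients;
- $g_1,g_2$ are proper, convex and lower semicontinuous.

The conditions on the parameters are

(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

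(ii) $\zeta_n,\psi_n\le\zeta$, $\inf\zeta_n>0$ and $\inf\psi_n>0$;

(iii) for some $\epsilon>0$, we have $\epsilon<\gamma_n<2\tau_n-\epsilon$ and $\gamma_n\le\theta\tau_n$ whenever $At_n\ne Br_n$.

For $\theta=2$, condition (iii) is exactly the rule of [13]. The values $\theta\ge1$ are those which allow its central choice $\gamma_n=\tau_n$.

**Definition 1.3.** A positive sequence $\{\delta_n\}$ is *admissible* if (1.3) converges strongly to a point of $\Upsilon$ for every problem in $\mathcal P$, all starting points and anchors, and all parameters satisfying (i)–(iii).

We write $h_n=L\delta_n$ and
$$\rho_1=\frac{1-k-\zeta}{\zeta},\qquad\rho_2=\frac{2-\theta}{\theta},\qquad\rho=\frac{\rho_1\rho_2}{\rho_1+\rho_2},\qquad h_*=1+\sqrt{1+\rho}.\tag{1.4}$$
We prove that every admissible sequence has $\limsup h_n\le h_*$, and that this bound is sharp when $\rho\le1$, in particular when $\theta\ge1$. The sharp constant is therefore $2$ for $\theta=2$, and $1+\sqrt{3/2}$ for $\theta=1$, $\zeta=(1-k)/2$. We also bound the mean step. In contrast, sufficiently isolated steps of any fixed length are allowed when the mappings are strictly pseudocontractive, the Mann parameters are constant, and the coupling step is a suitable constant.

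## 2. Preliminaries

The first three lemmas are standard. The last two carry the convergence and divergence arguments.

**Lemma 2.1.** [2, Theorem 18.15] *If $f$ is convex with $1$-Lipschitz gradient, then*
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2.$$
*In particular, $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2$.*

Expanding the squares gives the next identity.

**Lemma 2.2.** *If $U=(1-\zeta)I+\zeta T$, then for all $x,p$,*
$$\|Ux-p\|^2+\rho_1\|Ux-x\|^2-\|x-p\|^2=\zeta\big(\|Tx-p\|^2-\|x-p\|^2-k\|Tx-x\|^2\big).$$

In the next two lemmas, $f$ is convex with $1$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and both attain the minimum value $0$ at $p$. With a step of length $h>0$ from $w$ we associate
$$\begin{gathered}b=\nabla f(w),\qquad u=\operatorname{Prox}_{hg}(w-hb),\qquad s=\frac{w-u}{h}-b\in\partial g(u),\\
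\varphi=f(w)-\tfrac12\|b\|^2,\qquad E=h(2-h)\|b\|^2+h^2\|s\|^2+2h\varphi+2hg(u).\end{gathered}\tag{2.1}$$

**Lemma 2.3.** *We have $\varphi\ge0$ and $\|u-p\|^2\le\|w-p\|^2-E$.*

*Proof.* Lemma 2.1, applied to $w$ and $p$ in both orders, gives $\varphi\ge0$ and $\langle b,w-p\rangle\ge\varphi+\|b\|^2$. Also $\langle s,u-p\rangle\ge g(u)$. Now expand $\|u-p+hs\|^2=\|w-p-hb\|^2$. □

For $h>2$ the quantity $E$ may be negative. The following estimate compensates for this by using the preceding step, even if the iterate is displaced arbitrarily in between. Combining convexity inequalities at different iterates is the method of [15, 1, 3].

**Lemma 2.4.** *Consider two steps (2.1), indexed by $0$ and $1$, and put $d=w_1-u_0$. Suppose $h_0=1+r\in[1,2)$, $h_1>2$ and $\kappa:=h_1(h_1-2)\le1$. If $\rho',m>0$ satisfy $1/\kappa\ge1/\rho'+r^2/m$, then*
$$E_0+E_1+\rho'\|d\|^2\ge(1-r^2-m)\|b_0\|^2+(1-\kappa)h_0^2\|s_0\|^2.$$

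*Proof.* Write $h=h_1$. By decreasing $\rho'$ we may assume $1/\kappa=1/\rho'+r^2/m$. Then $\lambda:=\kappa/\rho'\in(0,1]$ and $1-\lambda=\kappa r^2/m$. Put
$$D=d-rb_0,\quad\sigma=h_0s_0,\quad y=D-\sigma-b_1,\quad z=d-\lambda D,$$
$$W=\rho'\|d\|^2+m\|b_0\|^2-\kappa\|D\|^2.$$
With $q=\rho'rd+mb_0$, expansion gives $W=\kappa\|q\|^2/(\rho'm)$ and $z=\kappa rq/(\rho'm)$. Hence
$$W\ge0,\qquad\|z\|^2=(1-\lambda)W/\rho'.\tag{2.2}$$

Since $y=(w_1-b_1)-(w_0-b_0)$, Lemma 2.1 gives $\varphi_0\ge\varphi_1-\langle b_1,y\rangle\ge-\langle b_1,y\rangle$. As $b_1+y=D-\sigma$, it follows that
$$\|b_1\|^2\le\|D\|^2-2\langle\sigma,D\rangle+\|\sigma\|^2+2\varphi_0-\|y\|^2.\tag{2.3}$$
Next, $u_1-u_0=d-h(b_1+s_1)=-(h-\lambda)D+z+h(\sigma+y-s_1)$, and $h_0g(u_1)\ge\langle\sigma,u_1-u_0\rangle$. With $\mu=\kappa/(h-\lambda)\le1$, this gives
$$-2\kappa\langle\sigma,D\rangle\le2\mu h_0g(u_1)-2\mu\langle\sigma,z\rangle-2\mu h\langle\sigma,\sigma+y-s_1\rangle.\tag{2.4}$$
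By (2.2) and Young's inequality,
$$\begin{aligned}-2\mu\langle\sigma,z\rangle&\le W+\mu^2(1-\lambda)\|\sigma\|^2/\rho',\\
-2\mu h\langle\sigma,y\rangle&\le\kappa\|y\|^2+\mu^2h^2\|\sigma\|^2/\kappa,\\
2\mu h\langle\sigma,s_1\rangle&\le h^2\|s_1\|^2+\mu^2\|\sigma\|^2.\end{aligned}$$
After these substitutions, the coefficient of $\|\sigma\|^2$ in (2.4) is
$$\frac{\mu^2}{\kappa}\big[\lambda(1-\lambda)-2h(h-\lambda)+h^2+\kappa\big]=\frac{\mu^2}{\kappa}(1-\lambda)(\lambda-2h)\le0.$$
Insert (2.4) into $\kappa$ times (2.3), and use $\mu h_0\le h$. We obtain
$$-E_1\le\kappa\|b_1\|^2-h^2\|s_1\|^2-2hg(u_1)\le\rho'\|d\|^2+m\|b_0\|^2+\kappa\|\sigma\|^2+2\kappa\varphi_0.$$
Since $E_0\ge(1-r^2)\|b_0\|^2+\|\sigma\|^2+2\varphi_0$, the lemma follows. □

For an infinite set $J\subset\mathbb N$ we shall use the condition
$$\sum_{j<n}\alpha_j=o\big(|J\cap[0,n)|\big).\tag{2.5}$$
Some sequence always satisfies both (i) and (2.5): take $\alpha_n=1/(j+1)$ at the $j$-th element of $J$, $j\geq1$, and $\alpha_n=2^{-n-1}$ elsewhere. If $J$ has positive lower density, then (i) implies (2.5).

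Call a pair $(x,y)$ in $\mathbb R^d\times\mathbb R^d$ *allowed* if $\|y\|^2+\rho_1\|y-x\|^2<\|x\|^2$. This condition is open, convex in $y$, and invariant under positive scaling.

Let $\Phi_n:\mathbb R^d\to\mathbb R^d$ be positively homogeneous maps which all fix a unit vector $\xi_*$. A *loop of length $\ell$ starting at $m$* consists of unit vectors $\xi_m=\xi_*,\xi_{m+1},\dots,\xi_{m+\ell}=\xi_*$ and factors $c_m,\dots,c_{m+\ell-1}\ge\frac12$ such that $(\Phi_n\xi_n,c\,\xi_{n+1})$ is allowed for all $c<c_n$ close enough to $c_n$. Its *gain* is the product of its factors.

**Lemma 2.5.** *Let $\ell\ge1$ and $\Lambda>1$. Suppose that a loop of length $\ell$ and gain at least $\Lambda$ starts at each element of an infinite set $J$, and let $\{\alpha_n\}$ satisfy (i) and (2.5). Then there is a $k$-demicontractive $C^\infty$ mapping $T$ on $\mathbb R^d$ with $F(T)=\{0\}$ such that the sequence*
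$$x_0=\xi_*,\qquad x_{n+1}=U\Phi_n((1-\alpha_n)x_n),\qquad U=(1-\zeta)I+\zeta T,\tag{2.6}$$
*satisfies $\|x_n\|\to\infty$.*

*Proof.* Select elements of $J$ greedily with gaps at least $\ell$, and follow the corresponding loops. At all other times put $\xi_n=\xi_*$ and $c_n=1$; the pair $(\xi_*,c\xi_*)$ is allowed for $c<1$ close to $1$. Then
$$\prod_{j<n}c_j\ge2^{-\ell}\Lambda^{|J\cap[0,n)|/\ell-1},$$
so (2.5) gives $\prod_{j<n}(1-\alpha_j)c_j\to\infty$.

Choose $c_n'\in((1-2^{-n-1})c_n,c_n)$ with $(\Phi_n\xi_n,c_n'\xi_{n+1})$ allowed, and put
$$R_n=\prod_{j<n}(1-\alpha_j)c_j',\qquad x_n=R_n\xi_n,\qquad u_n=(1-\alpha_n)R_n\Phi_n\xi_n.$$
By avoiding finitely many values of each $c_n'$ in turn, we make the $u_n$ distinct. Each pair $(u_n,x_{n+1})$ is allowed, so $\|u_n\|>\|x_{n+1}\|\to\infty$.

We can therefore choose a locally finite family of disjoint closed balls $B_n$, centred at $u_n$ and not containing $0$, such that $(x,x_{n+1})$ is allowed for all $x\in B_n$. Take smooth $\chi_n:\mathbb R^d\to[0,1]$ supported in $B_n$ with $\chi_n(u_n)=1$, and define
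$$Ux=\sum_n\chi_n(x)x_{n+1}+\Big(1-\sum_n\chi_n(x)\Big)(1-\zeta)x.$$
For $x\ne0$ the pair $(x,(1-\zeta)x)$ is allowed, because $(1-\zeta)^2+\rho_1\zeta^2=1-\zeta-k\zeta<1$. By convexity $(x,Ux)$ is allowed, and in particular $Ux\ne x$. Also $U0=0$. By Lemma 2.2, $T=(U-(1-\zeta)I)/\zeta$ has the required properties. □

## 3. Main Results

All our examples are *symmetric*. Given $A$, $T$ and functions $f,g$ on $\mathbb R^d$, we take
$$B=-A,\quad S=T,\quad f_1=f_2=Lf,\quad g_1=g_2=Lg,\quad u=v=0,\quad y_0=x_0,$$
with $\zeta_n=\psi_n=\zeta$ and $\gamma_n=\theta\tau_n$, where $\theta<2$. Then $y_n=x_n$, and (1.3) becomes the recursion in (2.6) with
$$\Phi_n=\operatorname{Prox}_{h_ng}(I-h_n\nabla f)\,Q,\qquad Qx=x-\theta\frac{\|Ax\|^2}{\|A^*Ax\|^2}A^*Ax,$$
where $Qx=x$ if $Ax=0$. Condition (iii) holds because $\tau_n\ge1/(2\|A\|^2)$ whenever $\tau_n$ is defined. Rescaling $A$ does not change $Q$, so $\epsilon$ may even be prescribed. A run satisfying (iii) for some $\theta<2$ also satisfies it for $\theta=2$.

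**Theorem 3.1.** *Let $\bar h>h_*$, suppose that $J=\{n:h_n\ge\bar h\}$ is infinite, and let $\{\alpha_n\}$ satisfy (i) and (2.5). Then there are a problem in $\mathcal P$, depending on $\{\delta_n\}$ and $\{\alpha_n\}$, and a run of (1.3) satisfying (i)–(iii) such that $\|x_n\|\to\infty$. In this problem $H_1=H_2=H_3=\mathbb R^3$, $g_1=g_2=0$, $T=S$ is $C^\infty$, and $\Upsilon=\{(0,0)\}$.*

*In particular, every admissible sequence satisfies $\limsup h_n\le h_*$.*

*Proof.* Since $h_*$ is continuous in $\theta$, we may assume $\theta<2$. Write $x=(x^{(1)},x^{(2)},x^{(3)})$, $\mathbf e(\sigma)=(\cos\sigma,\sin\sigma,0)$ and $\mathbf e_3=(0,0,1)$. For small $\eta,\lambda>0$ put
$$\omega=\frac{\eta}{\rho_1},\qquad\beta=\omega+\frac{\eta}{2-\theta},\qquad\nu=\mathbf e(\beta+\tfrac\pi2),$$
and consider the symmetric problem with
$$f(x)=\tfrac12\max\{x^{(2)},0\}^2,\qquad g=0,\qquad Ax=\sqrt\lambda\,\langle x,\nu\rangle\nu+x^{(3)}\mathbf e_3.$$
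We take $\eta$ so small that $\beta<\pi/2$. The vector $\xi_*=\mathbf e(\beta-\pi)$ lies in $\ker A$ and has negative second coordinate, so every $\Phi_n$ fixes it. We build loops in three steps.

*Step 1: the cost of a turn.* For small $\sigma\ge0$, the quadratic equation $c^2+\rho_1(c^2-2c\cos\sigma+1)=1$ has two distinct roots. The larger one is
$$q(\sigma)=\frac{\rho_1\cos\sigma+\sqrt{1-\rho_1^2\sin^2\sigma}}{1+\rho_1},\qquad\text{and}\qquad q(\sigma)^2=1-\rho_1\sigma^2+O(\sigma^4).$$
So if $x\ne0$ makes a small angle $\sigma$ with a unit vector $\xi$, then $(x,c\xi)$ is allowed for $c$ just below $q(\sigma)\|x\|$. We always use this number as the factor.

*Step 2: the gain from a long step.* On the plane $x^{(3)}=0$ we have $Qx=x-\theta\langle x,\nu\rangle\nu$, independently of $\lambda$. Hence $w:=Q\mathbf e(\omega)$ satisfies $w^{(1)}>0$ and
$$\|w\|^2=1-\theta(2-\theta)\sin^2(\beta-\omega)=1-\eta^2/\rho_2+O(\eta^4),$$
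$$w^{(2)}=\sin\omega+\theta\sin(\beta-\omega)\cos\beta=\eta/\rho+O(\eta^3).$$
A gradient step of length $h$ sends $w$ to $w(h)=(w^{(1)},-(h-1)w^{(2)},0)$, and $\|w(h)\|^2=\|w\|^2+h(h-2)(w^{(2)})^2$. Therefore $\Lambda_0:=q(\omega)\|w(\bar h)\|$ satisfies
$$\Lambda_0^2=1+\frac{\bar h(\bar h-2)-\rho}{\rho^2}\,\eta^2+O(\eta^4).\tag{3.1}$$
Since $\bar h(\bar h-2)>\rho$, we can fix $\eta$ so small that $\Lambda_0>1$, $q(\omega)>\frac12$, and Step 1 applies near $\omega$.

For $h\ge\bar h$ we have $\|w(h)\|\ge\|w(\bar h)\|>1$. The direction of $w(h)$ is $\mathbf e(-\chi)$ with $\chi\in[\chi_0,\pi/2)$, where $\chi_0>0$ does not depend on $h$.

*Step 3: returning at almost no cost.* A tiny third coordinate nearly switches the self-adaptive step off. Indeed, for $x=\mathbf e(\sigma)+\sqrt\lambda\,\mathbf e_3$ we have $\|Ax\|^2\le2\lambda$ and $\|A^*Ax\|\ge\sqrt\lambda$, so $\|Qx-x\|\le4\sqrt\lambda$. Put $\hat{\mathbf e}(\sigma)=x/\|x\|$. As $\lambda\to0$, both $\hat{\mathbf e}(\sigma)$ and $Q\hat{\mathbf e}(\sigma)$ tend to $\mathbf e(\sigma)$, uniformly in $\sigma$.

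Let $N$ be large. Take $n\in J$ with $n\ge N$, and let $\chi$ correspond to $h_n$. At the times $n-N,\dots,n+N$ use the directions
$$\xi_*,\ \hat{\mathbf e}(\sigma_1),\dots,\hat{\mathbf e}(\sigma_{N-1}),\ \mathbf e(\omega),\ \hat{\mathbf e}(\sigma'_1),\dots,\hat{\mathbf e}(\sigma'_{N-1}),\ \xi_*,$$
where
$$\sigma_j=(1-j/N)(\beta-\pi),\qquad\sigma_j'=-(1-j/N)\chi+(j/N)(\beta-\pi).$$
For fixed $N$, these angles lie in a compact subset of $(-\pi,0)$ independent of $n$. For small $\lambda$, the gradient of $f$ thus vanishes at every $Q\hat{\mathbf e}(\sigma_j)$ and $Q\hat{\mathbf e}(\sigma'_j)$. Consequently the step lengths at times other than $n$ have no effect.

As $\lambda\to0$, the angle of the turn into $\mathbf e(\omega)$ tends to $\omega+(\pi-\beta)/N$. The other $2N-1$ turning angles have limits at most $\pi/N$, and $\|\Phi_j\xi_j\|\to1$ for $j\ne n$. All these limits are uniform in $n$. The gain is therefore at least
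$$q\Big(\omega+\frac{\pi-\beta}{N}\Big)\,\|w(\bar h)\|\,\big(1-O(N^{-2})\big)^{2N-1}-o(1)\qquad(\lambda\to0).$$
The first term tends to $\Lambda_0$ as $N\to\infty$. Choose $N$ large and then $\lambda$ small. We obtain loops of length $2N$, with all factors at least $\frac12$ and gain at least $(1+\Lambda_0)/2$.

Shifting $J$ does not affect (2.5), so Lemma 2.5 supplies $T$. Since $T$ is continuous on $\mathbb R^3$, $I-T$ is demiclosed at $0$. □

The next theorem gives the matching positive result.

**Theorem 3.2.** *Consider a problem in $\mathcal P$ and parameters satisfying (i)–(iii). Suppose that, for some $c\in(0,1)$, the indices can be partitioned into consecutive blocks of bounded length, each of one of the following types. Types (b) and (c) require $\theta<2$.*

(a) *One index $n$, with $c\le h_n\le2-c$.*

(b) *Two indices $n,n+1$, with $1\le h_n\le2-c$, $h_{n+1}>2$ and*
$$h_{n+1}(h_{n+1}-2)\max\Big\{1,\ \frac1\rho+\frac{(h_n-1)^2}{h_n(2-h_n)}\Big\}\le1-c.$$

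(c) *Only if $g_1=g_2=0$: some $N\ge\rho$ steps with $h_n=1$, followed by one step $h>2$ with $h(h-2)\le(1-c)\rho$.*

*Then $(x_n,y_n)$ converges strongly to $P_\Upsilon(u,v)$.*

*Proof.* We work in $H_1\times H_2$. Put $G(x,y)=Ax-By$ and
$$a=(u,v),\quad z_n=(x_n,y_n),\quad\mathbf t_n=(t_n,r_n),\quad w_n=\mathbf t_n-\gamma_nG^*G\mathbf t_n,\quad\mathbf u_n=(u_n,v_n).$$
The set $\Upsilon$ is closed and convex. Let $p=P_\Upsilon a$ and $\Gamma_n=\|z_n-p\|^2$.

Set $f(x,y)=(f_1(x)+f_2(y))/L$, and define $g$ likewise. Subtract $\langle\nabla f(p),\cdot\rangle$ from $f$, add it to $g$, and adjust constants. This leaves the iteration unchanged, and both functions now attain the minimum value $0$ at $p$. Let $b_n,s_n,E_n$ be the quantities (2.1) for the step from $w_n$ to $\mathbf u_n$, and put
$$d_n=w_{n+1}-\mathbf u_n,\qquad e_n=\alpha_n\|a-z_n\|,$$
$$C_n=\|\mathbf t_n-p\|^2-\|w_n-p\|^2,\qquad M_n=\rho_1\|z_{n+1}-\mathbf u_n\|^2.$$
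If $G\mathbf t_n\ne0$, then $C_n=\gamma_n(2\tau_n-\gamma_n)\|G^*G\mathbf t_n\|^2$. One of the first two factors is at least $\tau_n$, and both exceed $\epsilon$. So (iii) gives, in all cases,
$$C_n\ge\epsilon\|G\mathbf t_n\|^2,\qquad C_n\ge\rho_2\|w_n-\mathbf t_n\|^2.\tag{3.2}$$
Expand $\|\mathbf t_n-p\|^2$, then use Lemma 2.3, and Lemma 2.2 with $\zeta_n,\psi_n\le\zeta$. This gives
$$\Gamma_{n+1}\le(1-2\alpha_n)\Gamma_n+2\alpha_n\langle a-p,z_n-p\rangle+e_n^2-C_n-E_n-M_n.\tag{3.3}$$
Below, $K$ and $\eta$ are positive constants which do not depend on the block and may change from line to line.

*Step 1: a block inequality.* For a block $\mathcal I$ of type (b) or (c), let $\mathcal I'$ be $\mathcal I$ without its last index. We claim that
$$\sum_{\mathcal I}E_n+(1-c)\rho\sum_{\mathcal I'}\|d_n\|^2+K\sum_{\mathcal I}e_n^2\ge\eta\sum_{\mathcal I'}\big(\|b_n\|^2+\|s_n\|^2\big).\tag{3.4}$$
The terms $e_n^2$ are included for later use. For type (b), apply Lemma 2.4 with $\rho'=(1-c)\rho$ and $m=(1-c)(1-r^2)$, noting that $1-r^2\ge c$.

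For type (c), number the block $0,\dots,N$. All $s_j$ vanish. For $j<N$, Lemma 2.1 gives $\langle b_{j+1}-b_j,d_j-b_{j+1}\rangle\ge0$, that is,
$$\|b_{j+1}\|^2+\|b_{j+1}-b_j-d_j\|^2\le\|b_j\|^2+\|d_j\|^2.$$
Hence $\|b_N\|^2\le\frac1N\sum_{j<N}\|b_j\|^2+\sum_{j<N}\|d_j\|^2$. Since $E_j\ge\|b_j\|^2$ for $j<N$, $E_N\ge-(1-c)\rho\|b_N\|^2$ and $N\geq\rho$, inequality (3.4) follows.

From here on, we use only (3.4) for the blocks not of type (a), the bound on block lengths, and the fact that $\{h_n\}$ is bounded and bounded away from $0$.

*Step 2: descent over blocks.* The Lipschitz continuity of $\nabla f$ and the monotonicity of $\partial g$ give
$$\|b_{n+1}-b_n\|\le\|d_n-h_n(b_n+s_n)\|,$$
$$h_{n+1}\|s_{n+1}-s_n\|\le\|d_n-h_{n+1}(b_{n+1}+s_n)\|.$$
If we replace $1-c$ by $1-c/2$ in (3.4), we may therefore sum over all of $\mathcal I$ on the right. In this form the inequality also holds for type (a), where $\mathcal I'$ is empty.

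Next, $d_n=(z_{n+1}-\mathbf u_n)+(w_{n+1}-\mathbf t_{n+1})+(\mathbf t_{n+1}-z_{n+1})$. We use $\rho\|X+Y\|^2\le\rho_1\|X\|^2+\rho_2\|Y\|^2$, the inequality behind the composition rule for averaged maps [8]. With (3.2) and Young's inequality, it gives
$$(1-\tfrac c2)\rho\|d_n\|^2\le(1-\tfrac c4)(M_n+C_{n+1})+Ke_{n+1}^2.$$
Thus every block satisfies
$$\sum_{\mathcal I}(C_n+E_n+M_n+Ke_n^2)\ge\eta R_{\mathcal I},\qquad R_{\mathcal I}:=\sum_{\mathcal I}\big(\|b_n\|^2+\|s_n\|^2+C_n+M_n\big).$$
This inequality is additive, so we merge the blocks in pairs. Each block $\mathcal I=[m,m')$ now has at least two indices. Sum (3.3) over $\mathcal I$ and use $e_n^2\le2\alpha_n^2(\|a-p\|^2+\Gamma_n)$. For all late blocks,
$$\Gamma_{m'}\le\Gamma_m-\eta R_{\mathcal I}+\sum_{\mathcal I}\alpha_n(\beta_n-\Gamma_n),\qquad\beta_n:=2\langle a-p,z_n-p\rangle+K\alpha_n.\tag{3.5}$$
Note that $\beta_n-\Gamma_n\le\|a-p\|^2+K$. Also $0\le\|\mathbf t_n-p\|-\|w_n-p\|\le\sqrt{C_n}$, and hence
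$$\big|\sqrt{\Gamma_{n+1}}-\sqrt{\Gamma_n}\big|\le\alpha_n\big(\|a-p\|+\sqrt{\Gamma_n}\big)+K\sqrt{R_{\mathcal I}}\qquad(n\in\mathcal I).\tag{3.6}$$

*Step 3: convergence.* We argue along subsequences, in the spirit of Maingé [12]. Fix $\chi>0$. We claim that, with finitely many exceptions, the blocks satisfy
$$\Gamma_{m'}\ge2\chi\quad\Longrightarrow\quad\Gamma_{m'}\le\Gamma_m-\chi\sum_{\mathcal I}\alpha_n.\tag{3.7}$$
Suppose that infinitely many blocks violate this, and take limits along them. By (3.5),
$$\eta R_{\mathcal I}<\sum_{\mathcal I}\alpha_n(\beta_n-\Gamma_n+\chi).$$
So $R_{\mathcal I}\to0$, and some $i=i(\mathcal I)\in\mathcal I$ has $\Gamma_i<\beta_i+\chi$. The latter inequality makes the points $z_i$ bounded. By (3.6), used forwards and backwards, all iterates in these blocks are bounded and $\Gamma_{m'}-\Gamma_i\to0$.

For $n\in\mathcal I$, (3.2) gives $Gz_n\to0$. If also $n>m$, then
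$$z_n-\mathbf u_{n-1}\to0,\qquad u_{n-1}-Tu_{n-1}\to0,\qquad v_{n-1}-Sv_{n-1}\to0,$$
and the element $\nabla f(\mathbf u_{n-1})+s_{n-1}$ of $\partial(f+g)(\mathbf u_{n-1})$ tends to $0$. By demiclosedness and weak lower semicontinuity, every weak cluster point of such $z_n$ lies in $\Upsilon$.

The same holds for $z_m$. Indeed, $z_{m+1}-z_m=(w_m-\mathbf t_m)+o(1)$ with $w_m-\mathbf t_m\in(\ker G)^\perp$, while $G(z_{m+1}-z_m)\to0$. Hence $z_{m+1}-z_m\rightharpoonup0$.

Since $p=P_\Upsilon a$, we get $\limsup\beta_i\le0$. Then $\limsup\Gamma_{m'}\le\chi$, a contradiction. This proves (3.7).

Because $\sum\alpha_n=\infty$, (3.7) shows that some late block ends with $\Gamma_{m'}<2\chi$, and then all later blocks do. As $\chi$ is arbitrary, $\Gamma_m\to0$ along the block endpoints. Now (3.5) gives $R_{\mathcal I}\to0$, and (3.6) gives $\Gamma_n\to0$. □

**Corollary 3.3.** *If $\rho\le1$, in particular if $1\le\theta\le2$, then*
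$$\sup\big\{\limsup_{n\to\infty}L\delta_n:\ \{\delta_n\}\text{ admissible}\big\}=1+\sqrt{1+\rho}.$$
*If $\mathcal P$ is restricted to problems with $g_1=g_2=0$, the same formula holds for every $\rho$.*

*Proof.* Theorem 3.1 gives the upper bound in both settings. If $\rho=0$, constant steps $h<2$ give the lower bound. If $0<\rho\le1$ and $2<h<h_*$, the sequence $1,h,1,h,\dots$ consists of blocks of type (b). For $g_1=g_2=0$ and any $\rho>0$, use blocks of type (c). □

We next ask whether long steps can increase the mean step.

**Theorem 3.4.** *If $\zeta\ge(1-k)/2$, every admissible sequence satisfies*
$$\limsup_{m\to\infty}\sum_{n=m}^{m+\ell-1}h_n\le2\ell+1\qquad\text{for every }\ell\ge1,\tag{3.8}$$
*and the supremum of $\limsup_n\frac1n\sum_{j<n}h_j$ over admissible sequences is exactly $2$. If $\rho>2$, there is an admissible sequence of period two for which this mean exceeds $2$.*

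*Proof.* Let $\zeta\ge(1-k)/2$, so that $\rho_1\le1$. For a unit vector $\xi$, the pair $(x,c\xi)$ is then allowed whenever $0<c<\langle x,\xi\rangle$, because
$$c^2+\|c\xi-x\|^2=\|x\|^2-2c(\langle x,\xi\rangle-c).$$
Suppose that $\sum_{n=m}^{m+\ell-1}(h_n-2)\ge1+\eta$ for some $\eta>0$ and infinitely many $m$. Take the symmetric problem in $\mathbb R^2$ with $A=0$, $g=0$ and $f(x)=\frac12(x^{(2)})^2$, and let $\xi_*=(1,0)$. For each such $m\geq1$ put
$$\xi_{m-1}=\xi_{m+\ell+1}=\xi_*,\qquad\xi_n=(\cos\omega,(-1)^n\sin\omega)\quad(m\le n\le m+\ell),$$
and $c_n=\langle\Phi_n\xi_n,\xi_{n+1}\rangle$. For small $\omega$ this is a loop with gain
$$\cos^2\omega\prod_{n=m}^{m+\ell-1}\big(1+(h_n-2)\sin^2\omega\big).$$
The gain increases with each $h_n$. Decreasing the $h_n$ until $\sum(h_n-2)=1+\eta$, we see that it is at least $1+\eta\sin^2\omega-O(\omega^4)$, uniformly in $m$. For small $\omega$, Lemma 2.5 contradicts admissibility. This proves (3.8). Letting $\ell\to\infty$ bounds the mean by $2$, and constant steps $h<2$ approach this value.

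Now let $\rho>2$. For the pair of steps $(2-t,2+t)$ with small $t>0$, we have $t(2+t)<1$ and
$$\frac1{t(2+t)}-\frac{(1-t)^2}{t(2-t)}=1-\frac2{4-t^2}>\frac1\rho.$$
These inequalities are strict, so the pair remains of type (b) when its second step is slightly increased. □

Theorem 3.1 uses both demicontractivity and the self-adaptive coupling step. When both are given up, no finite bound remains.

**Theorem 3.5.** *Let $\theta<2$ and $h>2$. There is an integer $N$, depending only on $h$ and $\rho$, with the following property. Consider a problem in $\mathcal P$ with $k$-strictly pseudocontractive $T$ and $S$. Let (i) hold, let $\zeta_n=\psi_n=\zeta$, and let $\gamma_n=\gamma>0$ with $\gamma(\|A\|^2+\|B\|^2)\le\theta$. If $\{h_n\}$ repeats the pattern of $N$ ones followed by $h$, then $(x_n,y_n)\to P_\Upsilon(u,v)$ strongly.*

*Proof.* We keep the notation of Theorem 3.2. Condition (iii) holds since $\tau_n\ge\|G\|^{-2}$, so it suffices to verify (3.4). Take an integer $\ell\ge64h^2/\min\{1,\rho\}$, put $N=\ell^2+\ell$, and number a block $0,\dots,N$.

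The map $V(x,y)=(1-\zeta)(x,y)+\zeta(Tx,Sy)$ is nonexpansive, as are $I-\gamma G^*G$ and $\operatorname{Prox}_g$. Put
$$\Omega=(I-\gamma G^*G)\,V\operatorname{Prox}_g(I-\nabla f),\quad\hat w_j=\Omega^jw_0,\quad\hat b_j=\nabla f(\hat w_j),\quad\Delta_j=\hat w_{j+1}-\hat w_j.$$
Lemma 2.1 gives $\|\Delta_{j+1}\|^2\le\|\Delta_j\|^2-\|\hat b_{j+1}-\hat b_j\|^2$. Hence, for $\ell^2\le j<N$,
$$\|\hat b_N\|^2\le2\|\hat b_j\|^2+2\ell\|\Delta_{\ell^2}\|^2\le2\|\hat b_j\|^2+\frac2\ell\sum_{i<N}\|\Delta_i\|^2.$$
Average over these $\ell$ values of $j$. Since $\Omega$ is nonexpansive, $\|\hat w_j-w_j\|\le\sum_{i\le N}e_i$ for $j\le N$. Also $w_{j+1}-w_j=d_j-b_j-s_j$ for $j<N$. It follows that
$$\|b_N\|^2\le\frac{32}\ell\sum_{j<N}\big(\|b_j\|^2+\|s_j\|^2+\|d_j\|^2\big)+K\sum_{j\le N}e_j^2.$$
Finally, $E_j\ge\|b_j\|^2+\|s_j\|^2$ for $j<N$, and $E_N\ge-h^2\|b_N\|^2$. So (3.4) holds with $c=\eta=\frac12$. □

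### 3.1. Application to silver step-sizes for the split equality minimization problem

We now remove the fixed point constraints by taking $T=S=I$. If $H_3=\mathbb R$ and $\gamma_n=\tau_n$, the coupling step is the exact projection onto the hyperplane $Ax=By$. Apart from the anchor, (1.3) is then the proximal gradient method with one such projection before each step.

**Theorem 3.6.** *Suppose that, for some finite $M$,*
$$\limsup_{n\to\infty}\frac1n\sum_{j<n}\min\{h_j,M\}>4.\tag{3.9}$$
*Then there are a problem in $\mathcal P$ with $H_1=H_2=\mathbb R^2$, $H_3=\mathbb R$, $T=S=I$ and real-valued $g_i$, an anchor and a starting point, such that (1.3) with $\gamma_n=\tau_n$ satisfies $\limsup\|x_n\|^{1/n}>1$ for every null sequence $\alpha_n\in[0,1)$. The silver schedule (1.2) satisfies (3.9).*

*Proof.* Let $\omega>0$ be small and $s=\sin^2\omega\le\frac14$. Put $\nu=(\sin\omega,\cos\omega)$ and $\nu'=(\sin2\omega,\cos2\omega)$. Take the symmetric problem with $\theta=1$, $x_0=(1,0)$ and
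$$Ax=x^{(2)},\qquad f(x)=\tfrac12\langle x,\nu\rangle^2,\qquad g(x)=\tfrac1{2s}\min\{\langle x,\nu'\rangle,0\}^2.$$
The origin is a solution, and $Qx=(x^{(1)},0)$.

A gradient step of length $h$ sends $(1,0)$ to a point $y$ with $y^{(1)}=1-hs$ and $\langle y,\nu'\rangle=(2-h)\sin\omega\cos\omega$. The proximal map then adds $\frac h{h+s}(h-2)_+\sin\omega\cos\omega\,\nu'$. For $h>2$ we have $\frac h{h+s}\ge1-s$, so the resulting first coordinate is at least
$$P(h):=1-hs+2s(1-s)^2(h-2)_+.$$
The function $P$ is positive and increases on $[2,\infty)$, and (3.9) forces $M>4$. By homogeneity,
$$x_n^{(1)}\ge\prod_{j<n}(1-\alpha_j)P(\min\{h_j,M\}).$$
Uniformly for $0<h\le M$, we have $\log P(h)\ge s(h-4)-O(s^2)$. For small $s$, (3.9) and $\alpha_n\to0$ therefore give $\limsup\frac1n\log x_n^{(1)}>0$.

For (1.2), the mean in (3.9) tends to $\sum_{j\ge0}2^{-j-1}\min\{1+(1+\sqrt2)^{j-1},M\}$. This tends to infinity with $M$, because $1+\sqrt2>2$. □

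**Remark 3.7.** Some constants are not determined here. For $\rho>1$, which requires $\theta<1$, and general $g_i$, Theorems 3.1 and 3.2 only place the supremum of Corollary 3.3 in $[1+\sqrt2,\,h_*]$. We have not found the largest admissible mean when $\zeta<(1-k)/2$ and $\theta<2$, and we do not claim that the number $4$ in (3.9) is optimal.
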